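# Sharp convergence conditions for the shift-splitting method for asymmetric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the shift-splitting (SS) iteration for saddle point problems whose (1,1) block has a positive definite Hermitian part, whose (2,2) block is zero, and whose two constraint matrices differ. The convergence theorem of Wu and Salkuyeh tests the eigenvectors of the iteration matrix, and its hypothesis can fail for arbitrarily small asymmetry. We weaken that hypothesis and obtain an explicit threshold for the asymmetry which needs no eigenvectors. The threshold is best possible for every value of its parameters. For constraint matrices of full rank, we also give a necessary and sufficient condition for convergence on the whole class of complex problems with prescribed Schur complements and prescribed bounds on the (1,1) block. Under the explicit condition we bound the distance from the spectrum to the imaginary axis, with a bound that is worst-case sharp up to an absolute constant. We deduce convergence rates for the iteration and for GMRES with the exactly applied SS preconditioner.

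## 1 Introduction

The shift-splitting iteration for a non-Hermitian positive definite system $Ax=f$ was introduced by Bai, Yin and Su [1]. Given $\alpha>0$, it computes
$$(\alpha I+A)x^{(k+1)}=(\alpha I-A)x^{(k)}+2f,\qquad k=0,1,2,\dots$$
It converges for every $\alpha>0$ and supplies the preconditioner $\alpha I+A$.

Cao, Du and Niu [3] carried the method over to classical saddle point problems. Later work added a second parameter [5], a nonsymmetric (1,1) block [4] and a semidefinite (2,2) block [13], and located the preconditioned spectrum [12]. In these papers the two constraint matrices coincide, so the Hermitian part of the coefficient matrix is positive semidefinite.

That property is lost for the asymmetric saddle point problem
$$\mathcal A\mathbf x=\begin{bmatrix}A&B^*\\-C&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\mathbf f,\qquad A\in\mathbb C^{n\times n},\quad B,C\in\mathbb C^{m\times n},\quad m\le n. \tag{1}$$
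Wu and Salkuyeh [14] treated real problems (1) with $A$ symmetric positive definite (SPD) and $B,C$ of full rank. Write $x^*B^*Cx=s(x)+it(x)$. Their Theorem 1 gives convergence for all $\alpha>0$ if
$$s(x)>0,\qquad |t(x)|<(x^*Ax)\sqrt{s(x)} \tag{2}$$
for every eigenvector $[x;y]$ of the iteration matrix with $\|x\|=1$. Their Theorem 2 gives convergence when $C=kB$ with $k>0$. Inequalities of the type (2) go back to Metelitsyn and Frik in the stability theory of mechanical systems; see [8].

Condition (2) has two limitations. First, it requires the eigenvectors. Imposing even $s(x)\ge0$ on all vectors instead forces $\mathcal N(B)=\mathcal N(C)$, because a matrix with semidefinite Hermitian part has the same null space as its adjoint. Second, (2) can fail when $C-B$ is arbitrarily small and the method converges (Example 1).

Unequal off-diagonal blocks are also studied in optimization under the name *adjoint mismatch* [9, 11]. The convergence theorems of [9] assume strong convexity in both variables, which excludes the zero block in (1).

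Throughout, $H=(A+A^*)/2$ and $N=H^{-1/2}(A-H)H^{-1/2}$, and we assume that
$$aI\preceq H\preceq bI,\qquad \|N\|\le\gamma, \tag{3}$$
where $0<a\le b$ and $\gamma\ge0$. For SPD $A$ one can take $\gamma=0$. Put
$$G=\tfrac12(B+C),\qquad E=\tfrac12(B-C),\qquad S_G=GH^{-1}G^*,\qquad S_E=EH^{-1}E^*.$$
Under (3) we prove the following.

1. Theorem 1 contains [14, Theorem 1] and gives a condition free of eigenvectors. In particular, if $0\prec S_G\preceq\ell I$ and $S_E\preceq\varepsilon^2S_G$, the method converges for all $\alpha>0$ provided that
$$0\le\varepsilon<\varepsilon_*:=\frac1{\gamma+\sqrt{1+\gamma^2+4\ell/a}}. \tag{4}$$
For SPD $A$ this reads $\varepsilon^2(1+4\ell/a)<1$. Neither $b$ nor the dimension enters. For every $a,\gamma,\ell$ and every $\varepsilon\ge\varepsilon_*$, convergence fails for some real problem of order four (Theorem 2).

2. For $B,C$ of full rank, Theorem 3 decides exactly when convergence follows from $a,b,\gamma$ and the matrices $BH^{-1}B^*$, $CH^{-1}B^*$, $CH^{-1}C^*$. Its necessity part refers to the class of all complex problems with these data.

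3. Under the eigenvector-free condition of Theorem 1, Theorems 4 and 5 give a spectral gap, a convergence factor and a GMRES residual bound.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $\sigma_{\min}(\cdot)$ for the smallest singular value and $\mathcal N(\cdot)$ for the null space. The symbols $\preceq$ and $\prec$ denote the Loewner order, and $[x;y]$ is the column obtained by stacking $x$ and $y$. A matrix is *positive stable* if all its eigenvalues have positive real parts.

Section 2 contains the convergence theory and the analysis of the preconditioner. Section 3 works out two examples, one of them a Stokes problem. Conclusions are drawn in Section 4.

## 2 The shift-splitting method

We begin with two classical facts. The first is the Routh–Hurwitz test for a complex quadratic.

**Lemma 1.** *Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-p\lambda+q$, where $\Re p>0$, and put*
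$$\Delta(p,q)=(\Re p)^2\,\Re q+\Re p\,\Im p\,\Im q-(\Im q)^2 .$$
*Then*
$$\Delta(p,q)=\Re\lambda_1\,\Re\lambda_2\left[(\Re p)^2+(\Im\lambda_1-\Im\lambda_2)^2\right]. \tag{5}$$
*Hence both roots have positive real parts if and only if $\Delta(p,q)>0$.*

*Proof.* Substitute $p=\lambda_1+\lambda_2$ and $q=\lambda_1\lambda_2$ and expand to get (5). The last assertion follows because $\Re\lambda_1+\Re\lambda_2>0$. ∎

**Lemma 2** (Finsler [6])**.** *Let $\varphi_1,\varphi_2$ be quadratic forms on a finite-dimensional real vector space. Suppose that $\varphi_2>0$ at every nonzero vector at which $\varphi_1=0$. Then $\varphi_2+\nu\varphi_1$ is positive definite for some $\nu\in\mathbb R$.*

The method under study is the following.

**The SS iteration method.** *Given $\mathbf x^{(0)}$ and $\alpha>0$, solve*
$$(\alpha I+\mathcal A)\mathbf x^{(k+1)}=(\alpha I-\mathcal A)\mathbf x^{(k)}+2\mathbf f,\qquad k=0,1,2,\dots$$

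Its iteration matrix is $M_\alpha=(\alpha I+\mathcal A)^{-1}(\alpha I-\mathcal A)$. We say that the method *converges* if $\alpha I+\mathcal A$ is nonsingular and $\rho(M_\alpha)<1$.

Contrary to [14, Lemma 4], full rank of $B$ and $C$ does not make $\mathcal A$ nonsingular: take $A=I_2$, $B=(1,0)$ and $C=(0,1)$. Nonsingularity will therefore be part of our conclusions, through the next standard observation.

**Lemma 3.** *If the SS method converges for one $\alpha>0$, then $\mathcal A$ is positive stable. If $\mathcal A$ is positive stable, then (1) has a unique solution and the SS method converges to it for every $\alpha>0$.*

*Proof.* The eigenvalues of $M_\alpha$ are $(\alpha-\lambda)/(\alpha+\lambda)$, where $\lambda$ runs over the eigenvalues of $\mathcal A$. Moreover, $|\alpha-\lambda|<|\alpha+\lambda|$ if and only if $\Re\lambda>0$. ∎

For a unit vector $y\in\mathbb C^m$ define
$$g=y^*S_Gy,\qquad e=y^*S_Ey,\qquad \sigma=g-e,\qquad\tau=2\sqrt{ge},$$
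and
$$\eta(y)=\sigma-\gamma\tau-\frac{\tau^2}{a}. \tag{6}$$
Let $U=H^{-1/2}B^*$, $V=H^{-1/2}C^*$, $u=Uy$ and $v=Vy$. Then $4g=\|u+v\|^2$ and $4e=\|u-v\|^2$, so that
$$\Re(v^*u)=\sigma,\qquad \|u\|\,\|v\|\le\tfrac12(\|u\|^2+\|v\|^2)=g+e=\sqrt{\sigma^2+\tau^2}. \tag{7}$$

The following estimate is the main tool.

**Lemma 4.** *Suppose that $\sigma>0$. Let $W\in\mathbb C^{n\times n}$ satisfy $W+W^*\succeq0$ and $\|W\|\le\chi$, and put $w=v^*(I+W)^{-1}u$. If $\Re w\le d$ with $d\ge0$, then*
$$|w|^2\le\tau^2+2\sigma d\qquad\text{and}\qquad \sigma-\chi\tau\le2(1+\chi^2)d. \tag{8}$$

*Proof.* Let $T=(I+W)^{-1}$. By (7), $v^*u=\sigma+i\tau'$ with $|\tau'|\le\tau$.

Since $W+W^*\succeq0$, we have $\|(I-W)\xi\|\le\|(I+W)\xi\|$ for all $\xi$. Thus $T-\frac12I=\frac12(I-W)T$ has norm at most $\frac12$, and (7) gives
$$\left|w-\tfrac12(\sigma+i\tau')\right|^2\le\tfrac14(\sigma^2+\tau^2).$$
Expanding the square, we get
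$$|w|^2\le\sigma\Re w+\tau'\Im w+\frac{\tau^2-\tau'^2}{4}\le\sigma d+\frac{\tau'^2+|w|^2}{2}+\frac{\tau^2-\tau'^2}{4}.$$
As $|\tau'|\le\tau$, this yields the first inequality in (8).

Next, for all $\xi$,
$$(1+\chi^2)\|W\xi\|^2\le\chi^2(\|\xi\|^2+\|W\xi\|^2)\le\chi^2\|(I+W)\xi\|^2 .$$
Hence $\|T-I\|=\|WT\|\le\chi/\sqrt{1+\chi^2}$. By (7),
$$d\ge\Re w\ge\sigma-R,\qquad R:=\frac{\chi\sqrt{\sigma^2+\tau^2}}{\sqrt{1+\chi^2}}.$$
If $\sigma\le\chi\tau$, the second inequality in (8) is trivial. Otherwise $\sigma^2-R^2=(\sigma^2-\chi^2\tau^2)/(1+\chi^2)>0$, so $R<\sigma$ and
$$d\ge\frac{\sigma^2-R^2}{\sigma+R}\ge\frac{(\sigma-\chi\tau)(\sigma+\chi\tau)}{2\sigma(1+\chi^2)}\ge\frac{\sigma-\chi\tau}{2(1+\chi^2)} .\qquad∎$$

**Theorem 1.** *Let (3) hold. Suppose that each eigenvector $[x;y]$ of $\mathcal A$ with $y\ne0$ satisfies at least one of the following conditions:*

*(a) $\eta(y/\|y\|)>0$;*

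*(b) $x\neq0$ and $\Delta(\hat x^*A\hat x,\ \hat x^*B^*C\hat x)>0$, where $\hat x=x/\|x\|$.*

*Then the SS method converges to the unique solution of (1) for every $\alpha>0$. In particular, this is so if*
$$\eta(y)=g-e-2\gamma\sqrt{ge}-\frac{4ge}{a}>0\qquad\text{for all unit vectors }y\in\mathbb C^m. \tag{9}$$

*Proof.* By Lemma 3 it is enough to exclude an eigenvalue $\lambda$ with $\Re\lambda\le0$. Its eigenvector would satisfy
$$(A-\lambda I)x=-B^*y,\qquad -Cx=\lambda y. \tag{10}$$
The Hermitian part of $A-\lambda I$ is positive definite. Hence $A-\lambda I$ is nonsingular and $y\ne0$.

Assume (a), and normalize so that $\|y\|=1$. Then $\sigma>0$. Eliminating $x$ from (10) gives
$$\lambda=y^*C(A-\lambda I)^{-1}B^*y=v^*(I+W)^{-1}u,\qquad W=N-\lambda H^{-1}.$$
Here $W+W^*\succeq0$ and $\|W\|\le\chi:=\gamma+|\lambda|/a$. Lemma 4 with $d=0$ gives $|\lambda|\le\tau$ and $\sigma\le\chi\tau$. Therefore $\sigma\le\gamma\tau+\tau^2/a$, which contradicts (a).

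Assume (b). Here we follow the argument of [14]. Eliminating $y$ from (10) gives $\lambda^2x-\lambda Ax+B^*Cx=0$. So $\lambda$ is a root of $\lambda^2-(\hat x^*A\hat x)\lambda+\hat x^*B^*C\hat x$. Lemma 1 gives $\Re\lambda>0$, again a contradiction. ∎

**Remark 1.** The matrices $M_\alpha$ and $\mathcal A$ have the same eigenvectors, and for SPD $A$ condition (b) is (2). Thus Theorem 1 contains [14, Theorem 1]. Example 1 shows that it is strictly stronger.

The next theorem shows that (9) and (4) cannot be relaxed. For numbers $g>0$ and $e\ge0$, consider the real blocks
$$A=a(I+\gamma J),\quad B=\sqrt a\,(\sqrt g\,I+\sqrt e\,J),\quad C=\sqrt a\,(\sqrt g\,I-\sqrt e\,J),\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}. \tag{11}$$
Here $B$ and $C$ are nonsingular, $H=aI$, $\|N\|=\gamma$, $S_G=gI$ and $S_E=eI$. In particular, $\eta(y)$ is a constant $\eta$.

**Theorem 2.** *(i) For every $a>0$, $\gamma\ge0$, $g>0$ and $e\ge0$, the SS method for (11) converges if and only if (9) holds.*

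*(ii) Fix $a,b,\gamma$, $\ell>0$ and $\varepsilon\ge0$. The SS method converges for all problems satisfying (3), $0\prec S_G\preceq\ell I$ and $S_E\preceq\varepsilon^2S_G$ if and only if $\varepsilon<\varepsilon_*$. The same is true if only real problems are admitted.*

*Proof.* (i) All blocks in (11) are polynomials in $J$, and $B^*C=a(\sigma I-\tau J)$. Diagonalizing $J$ shows that the eigenvalues of $\mathcal A$ are the roots of
$$\lambda^2-p\lambda+q,\qquad p=a(1+i\gamma),\quad q=a(\sigma-i\tau), \tag{12}$$
together with their conjugates. We have
$$\Delta(p,q)=a^3\sigma-a^3\gamma\tau-a^2\tau^2=a^3\eta .$$
Now apply Lemmas 1 and 3.

(ii) From $e\le\varepsilon^2g$ and $0<g\le\ell$ we get
$$\eta(y)\ge\left[1-2\gamma\varepsilon-(1+4\ell/a)\varepsilon^2\right]g .$$
The bracket is positive exactly when $\varepsilon<\varepsilon_*$, and then Theorem 1 applies. For (11) with $g=\ell$ and $e=\varepsilon^2\ell$, the last inequality is an equality. By (i), convergence fails for this problem whenever $\varepsilon\ge\varepsilon_*$. ∎

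**Remark 2.** For any nonsingular $Z\in\mathbb C^{m\times m}$, replacing $(B,C)$ by $(Z^{-*}B,ZC)$ is a similarity transformation of $\mathcal A$. So it suffices to check (9) for one such pair. Suppose that $B$ has full rank and $C=\Sigma B$ with $\Sigma\succ0$. Then $Z=\Sigma^{-1/2}$ gives $E=0$, and (9) holds. The case $\Sigma=kI$ recovers [14, Theorem 2].

**Remark 3.** Replace $\alpha I$ by $\Omega=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta>0$, as in [5]. The resulting iteration is similar to the SS method with parameter $1$ for $\Omega^{-1/2}\mathcal A\Omega^{-1/2}$. Condition (9) becomes
$$\sigma>\gamma\tau+\frac{\alpha}{\beta}\,\frac{\tau^2}{a}.$$
Hence, if $\sigma>\gamma\tau$ for all unit $y$, convergence holds once $\beta/\alpha$ is large enough. For SPD $A$ this requires only that $CA^{-1}B^*$ have a positive definite Hermitian part.

Condition (9) uses only two quadratic forms. We now determine exactly what can be deduced from the three matrices
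$$S_B=BH^{-1}B^*=U^*U,\qquad S=CH^{-1}B^*=V^*U,\qquad S_C=CH^{-1}C^*=V^*V .$$
Let $B,C$ have full rank, so that $S_B,S_C\succ0$. Denote by $\mathcal F$ the class of all complex problems (1), with arbitrary $n$, which satisfy (3) and have these same three matrices. For $\omega\in\mathbb R$ define an interval and a circular arc by
$$\mathcal I_\omega=\{\nu+\omega t:\ |\nu|\le\gamma,\ 1/b\le t\le1/a\},\qquad \Gamma_\omega=\{(1+it)^{-1}:\ t\in\mathcal I_\omega\}.$$

The use of a single multiplier in the necessity proof below is borrowed from robust control; compare the exact formulas for structured singular values in [7, 10].

**Theorem 3.** *Let (3) hold and let $B,C$ have full rank. The SS method converges for every problem in $\mathcal F$ and every $\alpha>0$ if and only if both of the following hold:*

*(i) every eigenvalue $\zeta$ of $S$ satisfies $(\Im\zeta)^2<a\,\Re\zeta$;*

*(ii) for every $\omega\in\mathbb R$ there is a $c\in\mathbb C$ such that*
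$$\sigma_{\min}\!\left(S_C^{-1/2}(i\omega I+cS)S_B^{-1/2}\right)>\max_{z\in\Gamma_\omega}|z-c|. \tag{13}$$

*Proof.* The members of $\mathcal F$ are given by
$$A=H^{1/2}(I+N)H^{1/2},\qquad B^*=H^{1/2}U,\qquad C^*=H^{1/2}V,$$
where $H=H^*$ and $N=-N^*$ satisfy (3), and $U,V$ have the prescribed products. For $(H,N)=(aI,0)$,
$$\det(\lambda I-\mathcal A)=(\lambda-a)^{n-m}\det(\lambda^2I-a\lambda I+aS).$$
By Lemma 1, such a member is positive stable if and only if (i) holds.

For any member, the Hermitian matrix $X=-iN+\omega H^{-1}$ has its spectrum in $\mathcal I_\omega$. Taking a Schur complement, we see that $\mathcal A+i\omega I$ is singular if and only if
$$D(X)=i\omega I+V^*(I+iX)^{-1}U$$
is singular.

*Sufficiency.* The matrix $T=(I+iX)^{-1}$ is normal with spectrum in $\Gamma_\omega$. So $\|T-cI\|$ is at most the right side of (13). Moreover,
$$S_C^{-1/2}D(X)S_B^{-1/2}=S_C^{-1/2}(i\omega I+cS)S_B^{-1/2}+(VS_C^{-1/2})^*(T-cI)(US_B^{-1/2}),$$
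and $US_B^{-1/2}$ and $VS_C^{-1/2}$ have orthonormal columns. By (13), $D(X)$ is nonsingular. Thus no member of $\mathcal F$ has an eigenvalue on the imaginary axis.

Keep $U,V$ fixed and move $(H,N)$ along a straight line to $(aI,0)$. This path stays in $\mathcal F$ and ends, by (i), at a positive stable matrix. By continuity of the eigenvalues, every member is positive stable.

*Necessity.* Suppose that every member is positive stable. Then (i) holds, by the first paragraph. To prove (ii), append a zero row to $U$ and to $V$, so that $n>m$. Fix $\omega$ and write $\mathcal I_\omega=[t_0-d,t_0+d]$.

Every Hermitian $X$ of order $n$ with spectrum in $\mathcal I_\omega$ comes from a member of $\mathcal F$. Indeed, write its eigenvalues as $\nu_j+\omega t_j$, as in the definition of $\mathcal I_\omega$. In an orthonormal eigenbasis of $X$, take $N=\operatorname{diag}(i\nu_j)$ and $H^{-1}=\operatorname{diag}(t_j)$. Hence $D(X)$ is nonsingular for all such $X$.

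For vectors $\xi,p$ of the same dimension put $z=i(\xi+p)$ and
$$\varphi_1(\xi,p)=\Im(\xi^*z),\qquad \varphi_2(\xi,p)=\|z-t_0\xi\|^2-d^2\|\xi\|^2 .$$
Consider the subspace
$$\mathcal L=\{(\xi,Uy):\ \xi\in\mathbb C^n,\ y\in\mathbb C^m,\ V^*\xi=i\omega y\}.$$

We claim that no nonzero point of $\mathcal L$ has $\varphi_1=0$ and $\varphi_2\le0$. At such a point $\xi\ne0$, because $\varphi_2(0,p)=\|p\|^2$. The vector $z-t_0\xi$ has a real inner product with $\xi$, and its norm is $d'\|\xi\|$ for some $0\le d'\le d$. Therefore $z-t_0\xi=d'P\xi$, where $P$ is the identity or a Householder reflection. The matrix $X=t_0I+d'P$ is Hermitian, has its spectrum in $\mathcal I_\omega$, and satisfies $X\xi=z$. The last equation means $(I+iX)\xi=-Uy$. It follows that $y\neq0$ and
$$D(X)y=i\omega y-V^*\xi=0,$$
a contradiction. This proves the claim.

By Lemma 2, some form $\varphi=\varphi_2+\nu\varphi_1$ is positive definite on $\mathcal L$. Expanding gives
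$$\varphi(\xi,p)=k\|\xi\|^2+2\Re(\beta\,\xi^*p)+\|p\|^2,$$
where $k\in\mathbb R$ and $\beta\in\mathbb C$ depend only on $t_0,d,\nu$. Since $n>m$, the space $\mathcal L$ contains a point $(\xi,0)$ with $\xi\ne0$. Hence $k>0$, and completing the square yields
$$\varphi(\xi,p)=k\left(\|\xi+cp\|^2-\varrho\|p\|^2\right),\qquad c=\beta/k,\quad\varrho\in\mathbb R. \tag{14}$$

This identity holds for vectors of any dimension. Apply it to the scalars $p=1$ and $\xi=-(1+it)^{-1}$, where $t\in\mathcal I_\omega$. Then $z=t\xi$, so $\varphi_1=0$ and $\varphi_2\le0$. Therefore
$$\left|(1+it)^{-1}-c\right|^2\le\varrho\qquad(t\in\mathcal I_\omega). \tag{15}$$
Finally, for $y\ne0$ take $\xi=-cUy+VS_C^{-1}(i\omega I+cS)y$. Then $(\xi,Uy)$ is a nonzero point of $\mathcal L$, and (14) gives
$$\|S_C^{-1/2}(i\omega I+cS)y\|^2>\varrho\,\|S_B^{1/2}y\|^2 .$$
Together with (15), this is (13). ∎

**Remark 4.** The test involves only matrices of order $m$. The choice $c=0$ satisfies (13) whenever $\omega^2>\|S_B\|\,\|S_C\|$, so only a bounded range of $\omega$ matters.

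If the data are real and the test fails, the nonconvergent member of $\mathcal F$ may be complex. Separating real and imaginary parts turns it into a nonconvergent real problem. That problem has the same $a,b,\gamma$, and its three matrices are $\operatorname{diag}(S_B,S_B)$, $\operatorname{diag}(S,S)$ and $\operatorname{diag}(S_C,S_C)$.

We next make Theorem 1 quantitative. Assume (9), and put
$$\eta_0=\min_{\|y\|=1}\eta(y),\qquad L=\|S_G+S_E\|,\qquad r=\frac La,\qquad \delta=\frac{\eta_0}{25(1+\gamma^2+r)}. \tag{16}$$
Note that $0<\eta_0\le L$.

**Theorem 4.** *Let (3) and (9) hold.*

*(i) Every eigenvalue of $\mathcal A$ has real part greater than $\delta$, and*
$$\|(\mathcal A-\lambda I)^{-1}\|\le\frac{2+3r}{\delta}\qquad(\Re\lambda\le\delta). \tag{17}$$

*(ii) For all $a>0$, $\gamma\geq0$ and $0<\eta_0\le L$, some real problem with these values has an eigenvalue with real part at most $125\,\delta$.*

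*(iii) Let $\Lambda=(2+a/\delta)\big(\sqrt{(1+\gamma^2)b}+2\sqrt L\big)^2$. Then*
$$\rho(M_\alpha)^2\le\frac{\alpha^2/\delta+\Lambda-2\alpha}{\alpha^2/\delta+\Lambda+2\alpha}\qquad(\alpha>0).$$
*At $\alpha=\sqrt{\delta\Lambda}$ the right side equals $(\sqrt\Lambda-\sqrt\delta)/(\sqrt\Lambda+\sqrt\delta)$.*

*Proof.* Write $Q=1+\gamma^2+r$ and $\theta=\delta/a$. Since $\eta_0\le ra$, we have $\theta<1/25$, and hence $(1-\theta)^{-2}\le1+3\theta$.

(i) Let $\Re\lambda\le\delta$. Then
$$H^{-1/2}(A-\lambda I)H^{-1/2}=(1-\theta)(I+W),\qquad W=\frac{N+\theta I-\lambda H^{-1}}{1-\theta},$$
and $W+W^*\succeq0$. Put $F=\lambda I-C(A-\lambda I)^{-1}B^*$. We show that $|y^*Fy|>\delta$ for every unit vector $y$.

Suppose that this fails for some $y$. With $w=v^*(I+W)^{-1}u$ we then have $|\lambda-w/(1-\theta)|\le\delta$. Consequently $\Re w\le2\delta$ and $|\lambda|\le\delta+|w|/(1-\theta)$, so that
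$$\|W\|\le\chi:=(1+3\theta)\left(\gamma+2\theta+|w|/a\right).$$
Lemma 4 with $d=2\delta$ gives
$$|w|^2\le\tau^2+4\sigma\delta,\qquad\sigma-\chi\tau\le4\delta(1+\chi^2). \tag{18}$$

The first inequality implies $\tau|w|\le(\tau^2+|w|^2)/2\le\tau^2+2\sigma\delta$. By (7), $\sigma\le L$ and $\sigma+\tau\le\sqrt2L$. Therefore
$$\begin{aligned}
\chi\tau&\le(1+3\theta)\left(\gamma\tau+\tau^2/a+2\theta(\sigma+\tau)\right)\\
&\le(1+3\theta)\left(\sigma-\eta_0+2\sqrt2\,\theta L\right)\le\sigma-\eta_0+7r\delta ,
\end{aligned}$$
where we used $\theta L=r\delta$.

Condition (9) gives $\tau^2\le a\sigma$, so (18) also implies $|w|^2/a^2\le(1+4\theta)r$. By the Cauchy–Schwarz inequality,
$$\chi^2\le(1+3\theta)^2(2+4\theta+4\theta^2)\,Q\le3Q .$$
Inserting both bounds into the second inequality of (18), we obtain
$$\eta_0\le7r\delta+16Q\delta\le23Q\delta .$$
This contradicts (16). Hence $F$ is nonsingular and $\|F^{-1}\|\le1/\delta$.

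Block elimination now gives
$$(\mathcal A-\lambda I)^{-1}=\begin{bmatrix}(A-\lambda I)^{-1}&0\\0&0\end{bmatrix}-\begin{bmatrix}-(A-\lambda I)^{-1}B^*\\I\end{bmatrix}F^{-1}\begin{bmatrix}C(A-\lambda I)^{-1}&I\end{bmatrix}.$$
Here $\|(A-\lambda I)^{-1}\|\le1/(a-\delta)\le1/\delta$. Since $S_B+S_C=2(S_G+S_E)$ and $\|(I+W)^{-1}\|\le1$,
$$\|(A-\lambda I)^{-1}B^*\|^2\le\frac{\|S_B\|}{a(1-\theta)^2}\le3r .$$
The same bound holds for $\|C(A-\lambda I)^{-1}\|^2$. This proves (17).

(ii) By continuity, we can choose $g>e\ge0$ with $g+e=L$ such that problem (11) has $\eta=\eta_0$. Let $\lambda_1,\lambda_2$ be the roots of (12), with $0<\Re\lambda_1\le\Re\lambda_2$. Then $\Re\lambda_2\ge a/2$. Taking real parts in $(\lambda_1-\lambda_2)^2=p^2-4q$ shows that
$$a^2+(\Im\lambda_1-\Im\lambda_2)^2\ge a^2M,\qquad M:=\max\{1,\ \gamma^2+4\sigma/a\}.$$
Since $\Delta(p,q)=a^3\eta_0$, identity (5) gives $\Re\lambda_1\le2\eta_0/M$.

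From $L\le\sigma+\tau$ and $\tau\le\sqrt{a\sigma}\le(a+\sigma)/2$ we get $r\le\frac12+\frac{3\sigma}{2a}$. Hence $Q\le\frac52M$, and
$$\Re\lambda_1\le5\eta_0/Q=125\,\delta.$$

(iii) Let $[x;y]$ be a unit eigenvector for $\lambda$, and put $p=x^*Hx\le b$. Then
$$\lambda=x^*Ax+2\Re(x^*E^*y)+2i\,\Im(x^*G^*y).$$
Condition (9) implies $4ge/a<g$, so $S_E\preceq\frac a4I$. By the Cauchy–Schwarz inequality,
$$\Re\lambda\ge p-\sqrt{ap}\ge\frac{p-a}2,\qquad|\lambda|\le\sqrt{1+\gamma^2}\,p+2\sqrt{pL}.$$
The first bound and (i) give $p\le(2+a/\delta)\Re\lambda$. The second then gives $|\lambda|^2\le\Lambda\,\Re\lambda$. Thus
$$t:=\frac{\alpha^2+|\lambda|^2}{\Re\lambda}\le\frac{\alpha^2}{\delta}+\Lambda .$$
Finally, $|\alpha-\lambda|^2/|\alpha+\lambda|^2=(t-2\alpha)/(t+2\alpha)$, which increases with $t$. ∎

We close this section with the preconditioner $P_{SS}=\alpha I+\mathcal A$. Theorem 3 of [14] places the eigenvalues of $P_{SS}^{-1}\mathcal A$ in the disc $|z-\frac12|<\frac12$, whose boundary contains the origin. Under (9) we can separate them from the origin and bound the residuals, without assuming diagonalizability.

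**Theorem 5.** *Let (3) and (9) hold, let $\alpha>0$, and put $q=\alpha/(\alpha+\delta)$. The eigenvalues of $P_{SS}^{-1}\mathcal A$ lie in the disc $|z-1|<q$. The residuals of unrestarted GMRES with the exactly applied right preconditioner $P_{SS}$ satisfy*
$$\frac{\|\mathbf r^{(k)}\|}{\|\mathbf r^{(0)}\|}\le3(1+r)\left(1+\frac\alpha\delta\right)q^k .$$

*Proof.* The matrices $P_{SS}$ and $\mathcal A$ commute, and
$$K:=I-\mathcal AP_{SS}^{-1}=\alpha(\alpha I+\mathcal A)^{-1}.$$
By Theorem 4(i), $\rho(K)<q$. This is the first assertion.

For $|z|=q$, the number $\lambda=\alpha/z-\alpha$ satisfies $\Re\lambda\le\delta$, and
$$(zI-K)^{-1}=\frac1z\left(I+\frac\alpha z(\mathcal A-\lambda I)^{-1}\right).$$
Cauchy's formula on the circle $|z|=q$, together with (17), gives
$$\|K^k\|\le q^k\left(1+(\alpha+\delta)\frac{2+3r}{\delta}\right)\le3(1+r)\left(1+\frac\alpha\delta\right)q^k .$$
The minimal residual property gives $\|\mathbf r^{(k)}\|\le\|K^k\mathbf r^{(0)}\|$. ∎

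For a given $\alpha$, this bound depends only on $a,\gamma,L$ and $\eta_0$. It does not involve $\|A\|$ or the dimension.

## 3 Examples

Both examples are verified analytically; no floating-point experiments are reported.

**Example 1.** Let $A=\operatorname{diag}(1,2)$, $B=(1,\nu)$ and $C=(1,-\nu)$, with real $\nu\ne0$. Then
$$\det(\lambda I-\mathcal A)=\lambda(\lambda-1)(\lambda-2)+(\lambda-2)-\nu^2(\lambda-1).$$
This polynomial equals $-\nu^2$ at $\lambda=2$, so $\mathcal A$ has a real eigenvalue $\lambda>2$. Normalize its eigenvector so that $\|x\|=1$. The equation $\lambda^2x-\lambda Ax+B^*Cx=0$ gives
$$s(x)=\lambda(x^*Ax-\lambda)<0.$$
Thus (2) fails for every $\nu\ne0$. Also $C$ is not a multiple of $B$, so neither convergence theorem of [14] applies.

On the other hand, $a=1$, $\gamma=0$, $g=1$ and $e=\nu^2/2$. Hence $\eta=1-5\nu^2/2$, and Theorem 1 gives convergence for all $\alpha>0$ whenever $\nu^2<2/5$.

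**Example 2.** Take the discrete Stokes problem of [14, Example 1], with viscosity $\mu>0$ and mesh size $h=1/(s+1)$, $s\geq1$. Its blocks are
$$A=I_2\otimes(I\otimes T_h+T_h\otimes I),\qquad B^T=\begin{bmatrix}I\otimes F_h\\F_h\otimes I\end{bmatrix},$$
where $T_h=\mu h^{-2}\operatorname{tridiag}(-1,2,-1)$ and $F_h=h^{-1}\operatorname{tridiag}(-1,1,0)$ have order $s$. In [14] the matrix $C$ is a multiple of $B$. We allow
$$C=B(I+\Psi),\qquad\|A^{1/2}\Psi A^{-1/2}\|\le\kappa<1,$$
so that $B$ and $C$ may have different null spaces.

We have $\lambda_{\min}(A)=8\mu h^{-2}\sin^2(\pi h/2)\ge16\mu$, so we may take $a=16\mu$ and $\gamma=0$. Since $\mu F_hF_h^T\preceq T_h$, we have $B^TB\preceq(2/\mu)A$. As $F_h$ is nonsingular, it follows that $0<\|u\|^2\le2/\mu$ for every unit $y$.

Moreover $\|v-u\|\le\kappa\|u\|$. This gives $\sigma\ge(1-\kappa)\|u\|^2$ and $\tau\le\frac12\kappa(2+\kappa)\|u\|^2$, and therefore
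$$\eta(y)\ge\left(1-\kappa-\frac{\kappa^2(2+\kappa)^2}{32\mu^2}\right)\|u\|^2 .$$
So the SS method converges on every mesh and for every $\alpha>0$ if
$$\kappa^2(2+\kappa)^2<32\mu^2(1-\kappa).$$
For the two viscosities tested in [14], this covers $\kappa\le0.8$ when $\mu=1$ and $\kappa\le0.2$ when $\mu=0.1$.

For instance, let $\Psi$ multiply both velocity components by the grid values of a Lipschitz function $\psi$. This discretizes the weighted constraint $\nabla\cdot((1+\psi)\mathbf u)=0$. Let $D$ collect the difference quotients along the grid edges, with zero boundary values. Then $x^*Ax=\mu\|Dx\|^2$ and $\|x\|\le\frac14\|Dx\|$. The discrete product rule gives
$$\|D\Psi x\|\le\|\psi\|_\infty\|Dx\|+\sqrt2\,\operatorname{Lip}(\psi)\,\|x\|.$$
Hence $\kappa=\|\psi\|_\infty+\operatorname{Lip}(\psi)/(2\sqrt2)$ is a valid bound on all meshes.

## 4 Conclusion

For asymmetric saddle point problems whose (1,1) block has a positive definite Hermitian part, the SS iteration converges for every $\alpha>0$ under condition (9). This condition needs no eigenvectors, and the resulting threshold (4) is exact in the worst case. Under the same condition, the spectral gap is determined in the worst case up to an absolute constant, and preconditioned GMRES obeys a dimension-free residual bound. For constraint matrices of full rank, Theorem 3 characterizes convergence on the class of complex problems with given Schur complements and given bounds on the (1,1) block. The analysis assumes exact solves with $\alpha I+\mathcal A$; inexact inner iterations are not covered.
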